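# Hardness of Approximation for Offline and Streaming Euclidean Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-center clustering, centers are chosen from a dataset, and each group of the dataset may supply only a bounded number of them. For Euclidean inputs, Lin, Jia, Guo and Chen recently obtained the ratios $2.414$ offline and $3.828$ in one pass, both in time exponential in $k$, and the ratio $4.42$ in one pass and polynomial time. We study how much of this quality is attainable in polynomial time. We first prove that Euclidean fair $k$-center is NP-hard to approximate within any factor below $\sqrt5\approx2.236$, even in a fixed dimension. The best previous bound was $2$. Under Gap-ETH, the same reduction shows that $2^{\Theta(k)}$ is the optimal dependence on $k$ for every ratio in $(1,\sqrt5)$ in every sufficiently large fixed dimension. We then consider the $\lambda$-independent center sets stored by Lin et al. and prove that, unless P = NP, the best ratio of a polynomial-time post-streaming stage is exactly $3+\lambda$, even on the line. Their ratios $4.732$ and $4.42$ are therefore optimal for the points they store. Finally, any polynomial-time replacement for their offline enumeration raises its ratio from $1+\lambda$ to at least $2+\lambda$.

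## 1 Introduction

The $k$-center problem has a polynomial-time $2$-approximation in every metric space [Gonzalez, 1985]. Its fair version, proposed for data summarization by Kleindessner et al. [2019], limits the number of centers taken from each of $m$ disjoint groups. This version has a polynomial-time $3$-approximation [Chen et al., 2016; Jones et al., 2020].

Lin et al. [2026] raise the question of whether Euclidean geometry helps to beat the factor $3$. They reduce each group to a $\lambda$-independent center set, where $\lambda=\sqrt{2+2/h}$ for an integer $h$, in units of the optimal radius. Enumeration over these sets gives the ratio $1+\lambda$ offline and $1+2\lambda$ in a stream. A maximum flow gives $3+\lambda$ in a stream, and this is the only one of the three algorithms that runs in polynomial time.

Two questions follow. Does fairness force a ratio worse than $2$ in Euclidean space at all? Can a more careful selection from the same stored points recover the parameterized ratios in polynomial time? We answer yes to the first and no to the second, assuming P $\ne$ NP.

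### 1.1 Related Work

**Hardness in General Metrics.** Chuzhoy et al. [2005] used a layered construction to prove $(3-\epsilon)$-hardness for $k$-center with costs. Thejaswi [2026] transferred this bound to fair $k$-center with positive group bounds. These instances are not Euclidean.

**Euclidean Spaces.** Fair $k$-center is the matroid center problem for a partition matroid. Chen et al. [2016] proved that beating $2$ is NP-hard on the line, where Angelidakis et al. [2021] gave a $2.5$-approximation. To our knowledge, no hardness factor above $2$ was known in Euclidean space of any dimension. Lee et al. [2021] proved $(3-\epsilon)$-hardness for Euclidean matroid *supplier*. That result does not transfer, because an unopened supplier need not be covered, whereas in fair $k$-center every candidate center must be covered.

**Parameterized and Streaming Algorithms.** In fixed dimension $D$, unconstrained $k$-center has an approximation scheme with runtime $O(n\log k)+(k/\epsilon)^{O(k^{1-1/D})}$ [Agarwal and Procopiuc, 2002]. Guo et al. [2026] used independent center sets to obtain a one-pass $(5+\epsilon)$-approximation for fair $k$-center in general metrics. Lin et al. [2026] refined that summary for Euclidean space.

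### 1.2 Our Contribution

Our results are as follows.

- **A lower bound for all polynomial-time algorithms.** Beating $\sqrt5$ is NP-hard in a fixed dimension, even when $\delta k$ extra unrestricted centers are allowed, for a constant $\delta>0$ (Thm. 1). Thus fair $k$-center in Euclidean space is harder to approximate than $k$-center in any metric.
- **The optimal dependence on $k$.** In a sufficiently large fixed dimension, every ratio in $(1,\sqrt5)$ is achievable in time $2^{O(k)}n^{O(1)}$, and under Gap-ETH none is achievable in time $2^{o(k)}n^{O(1)}$ (Thm. 2).
- **A tight bound for the streaming framework.** For every $\lambda\in(1,2]$, the best polynomial-time selection from the summary of Lin et al. has ratio exactly $3+\lambda$ (Thm. 3). Even with access to the whole dataset, polynomial-time selection from their candidate centers cannot beat $2+\lambda$ (Thm. 4).

The dimension in Thm. 1 is a large constant, and the number of groups grows with the input in all our reductions. We do not close the offline gap between $\sqrt5$ and $3$.

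## 2 Preliminary

Let $d$ denote Euclidean distance and let $[N]=\{1,\dots,N\}$.

### 2.1 Problem Statement

An instance is a set $S\subseteq\mathbb R^D$ of $n$ points, partitioned into groups $S_1,\dots,S_m$ with positive integer bounds $k_1,\dots,k_m$. We put $k=\sum_l k_l$. A set $C\subseteq S$ is *fair* if $|C\cap S_l|\le k_l$ for all $l$. Let $\mathrm{cost}(C)=\max_{p\in S}d(p,C)$, and let $r^*$ be the minimum cost of a fair set.

### 2.2 $\lambda$-Independent Center Sets

**Definition 1** (after Guo et al. [2026]). Scan a sequence of points, and keep a point exactly when its distance to every point kept so far exceeds $\lambda r^*$. The kept points form the *$\lambda$-independent center set* of the sequence. The *$\lambda$-summary* of a stream consists of the $\lambda$-independent center set $\Gamma_l$ of each group $S_l$, together with the $2$-independent center set $\Gamma$ of the whole stream.

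As in Lin et al. [2026], algorithms that use these sets are given $r^*$.

### 2.3 Conflict Graphs

In Gap-3SAT$(\gamma,b)$ we are given a 3CNF formula with $N$ clauses, in which each variable occurs in at most $b$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses. This is NP-hard for some constants $\gamma>0$ and $b$ [Arora et al., 1998; Feige, 1998]. We use Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017] in its bounded-occurrence form: for some constants $\gamma>0$ and $b$, the problem has no algorithm with runtime $2^{o(N)}$.

**Definition 2.** A *$(q,\Delta)$-conflict graph* is a graph of maximum degree at most $\Delta$ whose vertices are partitioned into parts $V_1,\dots,V_N$ of size $q$, with no edge inside a part. It is a *YES-graph* if some independent set meets every part. It is a *NO-graph* if every independent set meets fewer than $N/5$ parts.

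**Lemma 1.** For all $\gamma>0$ and $b$, there are constants $q\ge2$ and $\Delta\ge1$ and a polynomial-time algorithm with the following property. Given an instance of Gap-3SAT$(\gamma,b)$ with $N$ clauses, it either correctly reports unsatisfiability or outputs a $(q,\Delta)$-conflict graph with $N$ parts. The graph is a YES-graph if the formula is satisfiable, and a NO-graph otherwise.

This is the standard graph of Feige et al. [1996] with expander amplification in the style of Alon et al. [1995]. A proof is given in Appendix A.

## 3 Hardness of Euclidean Fair $k$-Center in Fixed Dimension

In this section we turn a $(q,\Delta)$-conflict graph $G$ into an instance with $r^*\le1$ if $G$ is a YES-graph, and $r^*\ge\sqrt5$ if $G$ is a NO-graph.

The building block is three collinear points at unit spacing, the gadget of Chen et al. [2016]. Radius $1$ requires its middle or both of its ends. However, a solution can cheat by taking one end and paying radius $2$.

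Our idea is to build two layers of these gadgets and force a cheat in each layer at the same place. A point placed between the two cheats is then far from all centers. The use of layers is in the spirit of Chuzhoy et al. [2005]. We align the cheats by a pigeonhole argument over many copies, as in Tutte's construction of triangle-free graphs with large chromatic number.

### 3.1 Encoding a Conflict Graph by Rods

We first describe groups and bounds, without coordinates.

**Definition 3.** A *rod* consists of three points: a *middle*, a *front end* and a *rear end*. A *rod system* is a family of disjoint rods whose points are partitioned into groups with bounds. Given a set $C$, an end is *exposed* if $C$ contains neither this end nor the middle of its rod. A rod is *full* if $C$ contains both of its ends.

Rods will be owned by *agents*. Each agent $A$ has a *home* $i(A)\in[N]$ and a set of *modes*, and each rod carries one mode of its owner. An agent is *clean* for $C$ if none of its rods has an exposed end.

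**Lemma 2.** Suppose that every agent has exactly $s$ modes and that at most $T$ agents share a home. In polynomial time we can construct a rod system in which each agent owns $q\Delta T$ rods of each of its modes, each bound is positive and at most the size of its group, and two conditions hold:

1. Let $G$ be a YES-graph, and choose one *active* mode for each agent arbitrarily. Then there is a fair set for which no end is exposed and every rod that does not carry the active mode of its owner is full.
2. If $G$ is a NO-graph, then for every fair set the clean agents have fewer than $N/5$ distinct homes.

*Proof.* Let $L=\Delta T$. For each agent $A$, vertex $v\in V_{i(A)}$ and index $t\in[L]$, create $s$ rods owned by $A$, one per mode. Let $\mathrm{Mid}(A,v,t)$, $\mathrm{Front}(A,v,t)$ and $\mathrm{Rear}(A,v,t)$ be the sets of their middles, front ends and rear ends. Put $\mathrm{Mid}(A,v,L+1)=\emptyset$. There are four kinds of groups.

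- **(G1)** For each $A$, the set $\bigcup_v \mathrm{Mid}(A,v,1)$, with bound $q-1$.
- **(G2)** For each $(A,v,t)$, the set $\mathrm{Rear}(A,v,t)\cup\mathrm{Mid}(A,v,t+1)$, with bound $s$.
- **(G3)** For each unordered pair $\{(A,v),(A',v')\}$ with $v$ adjacent to $v'$, a set $\mathrm{Front}(A,v,t)\cup\mathrm{Front}(A',v',t')$, with bound $2s-1$. Each $(A,v)$ lies in at most $L$ such pairs, so the indices can be chosen without using any set of front ends twice.
- **(G4)** Each unused set $\mathrm{Front}(A,v,t)$, with bound $s$.

For Cond. (1), let $I$ be an independent set with exactly one vertex in each part. If $v\in I$, select both ends of all $s$ rods of $(A,v,t)$. If $v\notin I$, select the middle of the rod with the active mode, and both ends of the other $s-1$ rods. No end is exposed, and all rods with an inactive mode are full.

This set contains $q-1$ points of each group (G1). In a group (G2) it contains $s$ points if $v\in I$, and at most $(s-1)+1$ points otherwise. In a group (G3), one of $v,v'$ is outside $I$, so it contains at most $2s-1$ points. The bounds (G4) hold trivially. Hence the set is fair.

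For Cond. (2), let $C$ be fair and let $A$ be clean. By (G1), there is a vertex $v_A\in V_{i(A)}$ such that $C$ misses $\mathrm{Mid}(A,v_A,1)$. Whenever $C$ misses $\mathrm{Mid}(A,v_A,t)$, cleanness gives
$$\mathrm{Front}(A,v_A,t)\cup\mathrm{Rear}(A,v_A,t)\subseteq C,$$
and then (G2) forces $C$ to miss $\mathrm{Mid}(A,v_A,t+1)$. By induction, $\mathrm{Front}(A,v_A,t)\subseteq C$ for all $t\in[L]$.

If $v_A$ and $v_{A'}$ were adjacent for two clean agents, then $C$ would contain all $2s$ points of a group (G3). So the vertices $v_A$ form an independent set. This set meets the home part of every clean agent, which proves Cond. (2). ∎

### 3.2 The Two-Layer Construction

The construction has three stages. The numbers $B,M,P,T,K,D$ defined below depend only on $q$ and $\Delta$.

**1) The lower layer.** Apply Lem. 2 with one agent for each home $i$, whose modes are the vertices of $V_i$. Call the resulting system $\mathcal R$. Each agent owns $B=q^2\Delta$ rods. The mode of a rod $\rho\in\mathcal R$ is a vertex of $G$, which we call its *label* $\ell(\rho)$.

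The lower layer consists of $M=4B+2$ copies of $\mathcal R$, each with its own groups. Let $\rho^j$ be the $j$th copy of $\rho$. We index its front and rear ends by $\sigma=+1$ and $\sigma=-1$.

A *peg* is a triple $\pi=(\rho,\sigma,\{j,j'\})$ with $\rho\in\mathcal R$, $\sigma\in\{-1,+1\}$ and distinct $j,j'\in[M]$. Its two *feet* are the $\sigma$-ends of $\rho^j$ and $\rho^{j'}$, and its label is $\ell(\pi)=\ell(\rho)$. At most $P=BM^2$ pegs have their label in any given part.

**2) The upper layer.** Create an agent for every ordered pair $(\pi,\pi')$ of pegs whose labels are adjacent in $G$. Its home is the index of the part containing $\ell(\pi)$, and its two modes are $\pi$ and $\pi'$. At most $T=\Delta P^2$ agents share a home. The upper layer is the system that Lem. 2 gives for these agents.

An upper rod with mode $(\rho,\sigma,\{j,j'\})$ is said to *stand on* $\rho$. Each $\rho$ occurs in at most $M^2$ pegs, and each peg is a mode of at most $2\Delta P$ agents. Hence at most $K=M^2\cdot2\Delta P\cdot q\Delta T$ upper rods stand on $\rho$. Give them distinct numbers from $[K]$.

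**3) The coordinates.** Let $D=1+2M+K$, and write $\mathbb R^D=\mathbb R\times\mathbb R^{2M}\times\mathbb R^K$. Let $u_j\in\mathbb R^{2M}$ have ones in positions $2j-1$ and $2j$ and zeros elsewhere, so that $d(u_j,u_{j'})=2$ for $j\ne j'$. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Assign the values $x_\rho=10,20,30,\dots$ to the rods $\rho\in\mathcal R$.

- The lower rod $\rho^j$ has middle $(x_\rho,u_j,0)$ and $\sigma$-end $(x_\rho+\sigma,u_j,0)$.
- An upper rod with mode $(\rho,\sigma,\{j,j'\})$ and number $t$ has ends
$$(x_\rho+\sigma,\,u_j,\,2e_t)\quad\text{and}\quad(x_\rho+\sigma,\,u_{j'},\,2e_t),$$
in either order. Its middle is their midpoint.
- For the same upper rod we add two *probes*,
$$(x_\rho+\sigma,\,u_j,\,e_t)\quad\text{and}\quad(x_\rho+\sigma,\,u_{j'},\,e_t).$$
Each probe is the midpoint of an end of the upper rod and a foot of its mode.

Finally, add the origin. The origin and all probes form one more group $S_0$ with bound $1$. The origin serves only to use up this bound, a device taken from Thejaswi [2026].

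The *cell* of $\rho$ consists of its $M$ copies, the upper rods standing on it, and their probes. Distinct cells are at distance at least $8$, and every cell is at distance at least $9$ from the origin. Moreover,
$$k\le n\le NB(3M+5K)+1=O(N).\tag{1}$$

**Lemma 3.** Let $p$ be the probe between a foot $a$ and an upper end $b$. Then $d(p,a)=d(p,b)=1$. Apart from $a$, $b$ and the middles of their two rods, every rod point is at distance at least $\sqrt5$ from $p$.

*Proof.* Write $p=(x_\rho+\sigma,u_j,e_t)$. The first claim is immediate, and points of other cells are at distance at least $8$. The remaining rod points of the cell of $\rho$ fall into four classes.

| Rod point | Squared distance from $p$ |
|---|---|
| The other end of $\rho^j$ | $2^2+\lVert e_t\rVert^2=5$ |
| A point of $\rho^{j''}$ with $j''\ne j$ | at least $\lVert u_j-u_{j''}\rVert^2+\lVert e_t\rVert^2=5$ |
| The other end of the rod of $b$ | $\lVert u_j-u_{j'}\rVert^2+\lVert e_t\rVert^2=5$ |
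| A point of an upper rod with number $t'\ne t$ | at least $\lVert e_t-2e_{t'}\rVert^2=5$ |

∎

### 3.3 Analysis of the Gap

**Lemma 4.** If $G$ is a YES-graph, then $r^*\le1$.

*Proof.* Let $I$ be an independent set with exactly one vertex in each part. For the lower agent with home $i$, activate the vertex of $I\cap V_i$. For an upper agent $(\pi,\pi')$, the two labels are adjacent, so we can activate a peg whose label is outside $I$.

Apply Cond. (1) of Lem. 2 to each lower copy and to the upper layer. Let $C$ be the union of the resulting sets and the origin. Then $C$ is fair. No end is exposed, so $C$ contains the middle or both ends of each rod. Thus every rod point is within distance $1$ of $C$.

Now consider a probe of an upper rod with mode $\pi=(\rho,\sigma,\{j,j'\})$. There are two cases.

1. The mode $\pi$ is not active for the owner of this rod. Then the rod is full, so the upper end next to the probe is in $C$.
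2. The mode $\pi$ is active for the owner. Then $\ell(\rho)\notin I$, so $\rho$ carries an inactive mode and all its copies are full. Hence the foot next to the probe is in $C$.

In both cases the probe is within distance $1$ of $C$. ∎

**Lemma 5.** If $G$ is a NO-graph and $C$ is fair, then more than $N/5$ probes are at distance at least $\sqrt5$ from every rod point in $C$.

*Proof.* First, we find many pegs with two exposed feet. By Cond. (2) of Lem. 2, each lower copy has fewer than $N/5$ clean agents. So fewer than $2N/5$ agents of $\mathcal R$ are clean in more than $M/2$ copies. Let $U$ be the set of homes of the other agents, so that $|U|>3N/5$.

For $i\in U$, the agent with home $i$ has an exposed end in at least $M/2=2B+1$ copies. Its rods have only $2B$ ends, so the same end is exposed in two different copies. This gives a peg $\pi_i$ with $\ell(\pi_i)\in V_i$ whose feet are both exposed.

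Next, we pair up these pegs. Among the vertices $\ell(\pi_i)$ with $i\in U$, those adjacent to none of the others form an independent set, so there are fewer than $N/5$ of them. Hence for more than $2N/5$ indices $i\in U$, there is $i'\in U$ with $\ell(\pi_i)$ adjacent to $\ell(\pi_{i'})$. For each such $i$, fix one upper agent $A_i=(\pi_i,\pi_{i'})$. These agents have distinct homes, and all feet of both modes of $A_i$ are exposed.

Finally, apply Cond. (2) of Lem. 2 to the upper layer. Fewer than $N/5$ of the agents $A_i$ are clean, so more than $N/5$ of them own a rod with an exposed end $b$. Whichever mode this rod carries, the probe next to $b$ lies between $b$ and an exposed foot $a$. So $C$ contains none of $a$, $b$ and the middles of their rods, and Lem. 3 applies. Different agents give different probes. ∎

**Theorem 1.** There are constants $D$ and $\delta>0$ such that, for fair $k$-center instances in $\mathbb R^D$ with integer coordinates, it is NP-hard to distinguish the following two cases:

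1. $r^*\le1$.
2. $\mathrm{cost}(C\cup F)\ge\sqrt5$ for every fair set $C$ and every $F\subseteq\mathbb R^D$ with $|F|\le\delta k$.

In particular, unless P = NP, no polynomial-time algorithm for Euclidean fair $k$-center has a ratio below $\sqrt5$.

*Proof.* Compose Lem. 1 with the construction above. By Lem. 4, a YES-graph gives Case (1).

Let $G$ be a NO-graph, and suppose that $C$ is fair and $\mathrm{cost}(C\cup F)<\sqrt5$. Put $F'=F\cup(C\cap S_0)$, so that $|F'|\le|F|+1$. The origin and all the probes given by Lem. 5 must be at distance less than $\sqrt5$ from $F'$.

Since $2\sqrt5<8$, a point of $F'$ that covers the origin covers no probe. For the same reason, every other point of $F'$ covers probes of at most one cell, and hence at most $2K$ probes. Therefore $2K|F|>N/5$. By Eq. (1), this implies $|F|>\delta k$ for a constant $\delta>0$. So a NO-graph gives Case (2). ∎

The reduction has linear size, so it also bounds the runtime of parameterized algorithms. The matching upper bound is a standard enumeration over a net.

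**Theorem 2.** Assume Gap-ETH. For every sufficiently large fixed $D$ and every fixed $\beta\in(1,\sqrt5)$, fair $k$-center in $\mathbb R^D$ has a $\beta$-approximation with runtime $2^{O(k)}n^{O(1)}$, and none with runtime $2^{o(k)}n^{O(1)}$.

*Proof.* For the lower bound, apply the reduction to the constants $\gamma,b$ of Gap-ETH. By Eq. (1), a $\beta$-approximation with runtime $2^{o(k)}n^{O(1)}$ would solve Gap-3SAT$(\gamma,b)$ in time $2^{o(N)}$. Larger dimensions follow by appending zero coordinates.

For the upper bound, the case $r^*=0$ is trivial. Put $\epsilon=(\beta-1)/2$ and try every pairwise distance as the value of $r^*$. Compute an $\epsilon$-independent center set $Q$ of $S$. For the correct value, a volume argument in each optimal ball gives $|Q|\le(1+2/\epsilon)^Dk$. We skip any value for which $Q$ is larger.

For each $Q'\subseteq Q$, use a maximum flow to try to assign every $p\in Q'$ to a group that has a point within $\epsilon r^*$ of $p$, assigning at most $k_l$ points to group $l$. If this succeeds, select one such point for each $p$. Return the best set found.

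For the correct value of $r^*$, let $Q'$ consist of a nearest point of $Q$ to each optimal center. The assignment then exists, and the selected set has cost at most $(1+2\epsilon)r^*=\beta r^*$. ∎

## 4 Selecting from Independent Center Sets in Polynomial Runtime

In this section we show that the enumeration in the algorithms of Lin et al. [2026] cannot be replaced by a polynomial-time procedure of the same quality. Throughout, $\lambda\in(1,2]$ is fixed. This range includes all their values $\sqrt{2+2/h}$.

We reduce from 3-dimensional matching, which is NP-complete [Karp, 1972]. The input consists of disjoint sets $X,Y,Z$ of size $\nu$ and a list $\mathcal T$ of triples from $X\times Y\times Z$. The question is whether there is a *perfect matching*, that is, a sublist containing each element exactly once. Let $\deg(w)$ be the number of triples containing $w$. We reject if some degree is zero, and otherwise list each triple twice, so that all degrees are at least $2$.

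Both reductions use one group $S_w$ for each element $w$ and one *guard group* $S_*$. For $x\in X$, $y\in Y$ and $z\in Z$, the bounds are
$$k_x=1,\qquad k_y=\deg(y)-1,\qquad k_z=\deg(z)-1,\qquad k_*=4|\mathcal T|.$$
All points lie on the real line. The points of the $i$th triple are described by their offsets from $30i$. Offsets lie in $[-7,7]$, so points of different triples are at distance at least $16$.

**Lemma 6.** Suppose that each triple $\tau=(x,y,z)$ has its own points $a_\tau\in S_x$, $b^-_\tau\in S_y$ and $b^+_\tau\in S_z$. Let $C$ be a fair set that contains, for every $\tau$, either $a_\tau$ or both $b^-_\tau$ and $b^+_\tau$. Then $\mathcal M_C=\{\tau:a_\tau\in C\}$ is a perfect matching.

*Proof.* Since $k_x=1$, the triples of $\mathcal M_C$ have distinct elements of $X$, so $|\mathcal M_C|\le\nu$. Since $k_y=\deg(y)-1$, some triple $\tau$ containing $y$ has $b^-_\tau\notin C$, and this triple belongs to $\mathcal M_C$. Thus $\mathcal M_C$ covers $Y$, and in the same way it covers $Z$. Hence $|\mathcal M_C|=\nu$, and every element is covered exactly once. ∎

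### 4.1 The Post-streaming Stage

A *post-streaming algorithm* receives $r^*$, the bounds and the $\lambda$-summary of a stream, and returns a fair subset of the stored points. Its cost is measured on the whole stream.

The idea is to place an optimal solution among the points that the summary discards. The stream then depends on a perfect matching, while its summary does not. Each gadget resembles a piece of the alternating client–supplier cycles of Lee et al. [2021]. Here the unused suppliers are left out of the stream, so they do not have to be covered.

Fix a rational $\mu$ with $1<\mu\le\lambda$, and add a group $S_0$ with bound $1$. For a perfect matching $\mathcal M$, define a stream $S(\mathcal M)$ in two phases.

**1) Visible points.** The origin arrives first and belongs to $S_0$. Then each triple $\tau=(x,y,z)$ contributes the following points, in the order of the columns.

| Point | $a_\tau$ | $c_\tau$ | $b^-_\tau$ | $b^+_\tau$ | two guards |
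|---|---|---|---|---|---|
| Offset | $+1$ | $-1$ | $-(2+\mu)$ | $2+\mu$ | $\pm(3+2\mu)$ |
| Group | $S_x$ | $S_0$ | $S_y$ | $S_z$ | $S_*$ |

**2) Hidden points.** Each triple $\tau=(x,y,z)$ contributes two more guards at offsets $\pm(3+\mu)$. If $\tau\in\mathcal M$, it also contributes a point of $S_x$ at offset $0$. Otherwise it contributes a point of $S_y$ at offset $-2$ and a point of $S_z$ at offset $+2$.

**Lemma 7.** For every perfect matching $\mathcal M$, the stream $S(\mathcal M)$ has $r^*=1$. Each $\Gamma_l$ consists of the visible points of $S_l$, and $\Gamma$ consists of all visible points except the points $c_\tau$.

*Proof.* Select the origin, all hidden points and all visible guards. This set is fair because $\mathcal M$ is a perfect matching. The points $a_\tau$ and $c_\tau$ are at distance $1$ from a hidden point at offset $0$ or $\pm2$. The points $b^\pm_\tau$ are at distance $1$ from hidden guards. Thus $r^*\le1$. Distinct points are at distance at least $1$, and every fair set omits a point of $S_0$, so $r^*=1$.

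Visible points of the same group are more than $2\ge\lambda$ apart, so each is kept in its set $\Gamma_l$. The set $\Gamma$ rejects $c_\tau$, which arrives after $a_\tau$ at distance exactly $2$. It keeps all other visible points, since their pairwise distances are at least $1+\mu>2$.

Each hidden point is within distance $\mu\le\lambda\le2$ of a visible point of its own group. That visible point is not in $S_0$, so it has been kept in both $\Gamma_l$ and $\Gamma$. Hence every hidden point is discarded. ∎

**Theorem 3.** Let $\lambda\in(1,2]$. There is a polynomial-time post-streaming algorithm with ratio $3+\lambda$. Unless P = NP, there is none with a ratio $\beta<3+\lambda$, even on the line.

*Proof.* The upper bound is the flow argument of Lin et al. [2026], which builds on Jones et al. [2020]. We recall it briefly. Distinct points of $\Gamma$ are served by distinct optimal centers, and an optimal center in $S_l$ is within $\lambda r^*$ of $\Gamma_l$. So each $p\in\Gamma$ can be assigned to a group $l$ with $d(p,\Gamma_l)\le(1+\lambda)r^*$, with at most $k_l$ points assigned to group $l$. A maximum flow finds such an assignment. Selecting for each $p$ a nearest point of its set $\Gamma_l$ gives cost at most $2r^*+(1+\lambda)r^*$.

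For the lower bound, suppose that a polynomial-time post-streaming algorithm has ratio $\beta<3+\lambda$. Choose a rational $\mu$ with $\max\{1,\beta-3\}<\mu\le\lambda$. Given $\mathcal T$, write down the summary described in Lem. 7, which requires no knowledge of a matching. Run the algorithm on it with $r^*=1$, stopping at its polynomial time bound. Accept exactly when it returns a set $C$ for which $\mathcal M_C$ is a perfect matching. This procedure never accepts wrongly.

Suppose now that a perfect matching $\mathcal M$ exists. By Lem. 7, the algorithm has received the summary of $S(\mathcal M)$. It therefore returns a fair set $C$ of visible points with cost less than $3+\mu\le5$. All other points are at distance at least $23$ from the origin, so $C$ contains the origin and hence no point $c_\tau$.

We have
$$d(a_\tau,b^-_\tau)=d(c_\tau,b^+_\tau)=3+\mu,$$
and each visible guard is at distance at least $2+2\mu>3+\mu$ from both $a_\tau$ and $c_\tau$. Thus covering $a_\tau$ requires $a_\tau\in C$ or $b^+_\tau\in C$. Likewise, covering $c_\tau$ requires $a_\tau\in C$ or $b^-_\tau\in C$. By Lem. 6, the procedure accepts. So it decides 3-dimensional matching in polynomial time. ∎

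In particular, the ratios $3+\sqrt3\approx4.732$ and $3+\sqrt{2+2/h}$ of Lin et al. are optimal for their summaries. Enumeration achieves $1+2\lambda$ from the same stored points. For these summaries, the whole difference between their two streaming ratios is therefore forced by the runtime.

### 4.2 The Offline Enumeration

The offline algorithm of Lin et al. selects centers from $\bigcup_l\Gamma_l$ while reading all of $S$. They prove that this union contains a fair set of cost at most $(1+\lambda)r^*$. We show that even a much worse subset is hard to find.

**Theorem 4.** Let $\lambda\in(1,2]$ and $\beta<2+\lambda$. Unless P = NP, no polynomial-time algorithm that is given the instance, $r^*$ and the sets $\Gamma_l$ always finds a fair set $C\subseteq\bigcup_l\Gamma_l$ of cost at most $\beta r^*$, even on the line.

*Proof.* Choose a rational $\mu$ with $\max\{1,\beta-2\}<\mu\le\lambda$. Each triple $\tau=(x,y,z)$ contributes points at the following offsets, with the first row scanned before the second.

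| | $S_x$ | $S_y$ | $S_z$ | $S_*$ |
|---|---|---|---|---|
| First row | $a_\tau$ at $0$ | $b^-_\tau$ at $-(1+\mu)$ | $b^+_\tau$ at $1+\mu$ | $\pm(2+2\mu)$ |
| Second row | none | $-1$ | $+1$ | $\pm(2+\mu)$ |

First-row points of the same group are more than $2$ apart. Every second-row point is at distance $\mu$ from a first-row point of its group. So when $r^*=1$, the union $\bigcup_l\Gamma_l$ consists of the first-row points. Run the algorithm with these sets and $r^*=1$, stopping at its time bound. Accept exactly when it returns a set $C$ for which $\mathcal M_C$ is a perfect matching.

Suppose that a perfect matching $\mathcal M$ exists. Select all guards, the point $a_\tau$ for each $\tau\in\mathcal M$, and the points at offsets $\pm1$ for each $\tau\notin\mathcal M$. This set is fair and has cost $1$. Distinct points are at least $1$ apart and no fair set contains all of a group $S_x$, so $r^*=1$. The algorithm therefore returns a fair set $C$ of first-row points with cost less than $2+\mu$.

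The point at offset $+1$ is at distance $2+\mu$ from $b^-_\tau$, and at distance at least $1+2\mu>2+\mu$ from every first-row guard. Hence $C$ contains $a_\tau$ or $b^+_\tau$. By symmetry, it contains $a_\tau$ or $b^-_\tau$. By Lem. 6, the procedure accepts. ∎

A polynomial-time substitute for the enumeration thus turns the ratios $2.732$ and $2.414$ into at least $3.732$ and $3.414$. Both are worse than the $3$-approximation known for general metrics.

## 5 Conclusion

We have raised the hardness factor of Euclidean fair $k$-center from $2$ to $\sqrt5$, already in a fixed dimension. Under Gap-ETH, beating $\sqrt5$ there takes time exponential in $k$. For the framework of Lin et al., the polynomial-time streaming ratio $3+\lambda$ is exactly optimal, and polynomial-time offline selection cannot beat $2+\lambda$.

The best polynomial-time offline ratio lies in $[\sqrt5,3]$, and we have not determined it. In particular, our results do not exclude a polynomial-time $(1+\sqrt2)$-approximation that chooses its candidate centers differently, or a better streaming algorithm that stores a different summary.

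## A Proof of Lem. 1

We use two standard facts about expanders [Hoory et al., 2006; Dinur, 2007]. First, for every $\theta>0$ there is a constant $g$ such that, for every $N$, one can construct in polynomial time a $g$-regular multigraph $H$ on $[N]$ whose eigenvalues other than the largest have absolute value at most $\theta g$. Second, by the expander mixing lemma, if no edge of $H$ joins $U\subseteq[N]$ to $W\subseteq[N]$, then $|U||W|\le\theta^2N^2$.

Fix $\theta$ with $\theta^2<\gamma/5$, and identify the clauses with $[N]$. Let $H(i)$ be the set of neighbors of $i$ in $H$. Let $V_i$ list all assignments to the variables of the clauses in $H(i)$ that satisfy all of these clauses. If some list is empty, report that the formula is unsatisfiable. Otherwise, repeat entries until each list has exactly $q=2^{3g}$ entries.

The entries are the vertices of $G$. Join two entries of different lists if they give different values to a common variable. An entry assigns at most $3g$ variables, each variable occurs in at most $b$ clauses, and each clause lies in at most $g$ sets $H(i)$. So the maximum degree is at most $\Delta=3g^2bq$.

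If the formula is satisfiable, the restrictions of a satisfying assignment form an independent set that meets every part.

Now suppose that every assignment violates at least $\gamma N$ clauses. Let an independent set meet the parts indexed by $U$, and take one of its vertices from each of these parts. These partial assignments agree pairwise, so they extend to a full assignment. Let $W$ be the set of clauses that it violates. All clauses of $H(i)$ are satisfied for every $i\in U$, so no edge of $H$ joins $U$ to $W$. Since $|W|\ge\gamma N$, we obtain $|U|\le\theta^2N/\gamma<N/5$. ∎
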